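\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\begin{document}

\begin{center}
{\bf \Large A short proof of optimality for market graph identification in sign similarity network}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract:}
The market graph joins two stocks when their similarity exceeds a threshold. Kalyagin, Koldanov and Pardalos showed that in a sign similarity network, counting sign coincidences identifies this graph with minimal risk among unbiased procedures based on pairwise signs. Their proof relies on the theory of uniformly most powerful tests in exponential families. In this paper the theorem is deduced from one elementary observation: after division by a positive factor, the difference between the inclusion probabilities of an edge under two procedures is a sum of nondecreasing functions. No theorem of testing theory is used. The original proof needs tests of exact size, which its printed critical value does not provide. We state this requirement explicitly, show that it cannot be omitted, and meet it for all losses and sample sizes.

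\section{Introduction}

A stock market can be described by a network whose nodes are stocks and whose weights measure how similarly two stocks behave. Keeping the edges with weight above a threshold gives the {\it market graph}. The weights are unknown, so the graph must be recovered from a sample, and one wants to do this with the smallest expected loss.

Market graphs go back to \cite{BBP03}, and their degree distributions were studied in \cite{BBP05}. The probability of sign coincidence was used as a measure of similarity in \cite{BKKKP}. A general theory of unbiased multiple decision procedures with additive losses is due to Lehmann \cite{Lehmann}. It was applied to Pearson correlation networks in \cite{KKKP13} and to Gaussian graphical models in \cite{KKKP17}.

For the sign similarity network the optimality theorem is due to Kalyagin, Koldanov and Pardalos \cite[Theorem 1]{KKP}, whose proof is the simplest known to us. It has three steps: the edge tests are uniformly most powerful (UMP), their combination is unbiased, and every unbiased competitor splits into unbiased edge tests. The central inequality is taken from \cite[Corollary 3.4.1]{LR}. That corollary rests on the monotone likelihood ratio theorem \cite{KR}, which rests in turn on the Neyman--Pearson lemma \cite{NP}.

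In this paper we prove the theorem directly from the definitions, by showing that one explicit finite sum is monotone term by term. The ideas involved are classical. Switching a single edge to exploit unbiasedness comes from \cite{Lehmann} and \cite{KKP}. Looking at the sign of the difference of two tests comes from \cite{NP}. Dividing by the power at which the coefficients change sign is the usual proof of Descartes' rule for one sign change, and sign changes are a familiar tool in testing theory \cite{BJM}. Our contribution is to combine these ideas into a short argument that needs none of the cited theorems.

Sections \ref{problem}--\ref{concept} recall the problem, the decision framework and the notion of optimality. Section \ref{procedure} defines the procedure and explains the correction to its critical value. Section \ref{optimality} contains the theorem and its entire proof. Section \ref{comparison} compares both with the original ones, and Section \ref{conclusions} concludes.

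\section{Market graph identification problem}\label{problem}

Let $X=(X_1,\ldots,X_N)$ be a random vector with known expectations, taken to be zero. Put $U_i=1$ if $X_i>0$ and $U_i=0$ otherwise, and let
$$
p^{i,j}_{k,l}=P(U_i=k,\ U_j=l),\qquad p^{i,j}=p^{i,j}_{0,0}+p^{i,j}_{1,1}.
$$
The numbers $p^{i,j}$ are the weights of the {\it sign similarity network}. They equal $P(X_iX_j>0)$ when the coordinates have no atom at zero. For a threshold $0<p_0<1$, the {\it reference market graph} has as edges the pairs $i<j$ with $p^{i,j}>p_0$.

The distribution $P$ of $X$ is an unknown member of a family $\mathcal P$, within which each $p^{i,j}$ can take any value in $(0,1)$. For example, $\mathcal P$ may be any family containing the nondegenerate centered Gaussian distributions, for which $p^{i,j}=\frac12+\frac1\pi\arcsin\rho_{i,j}$, where $\rho_{i,j}$ is the correlation.

\section{Multiple decision framework}\label{framework}

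The sample $x=(x(1),\ldots,x(n))$ consists of $n$ independent observations of $X$, and $u_i(t)$ is the value of $U_i$ in observation $t$. Let $\mathcal G$ be the set of adjacency matrices of simple graphs on $N$ vertices. For $S\in\mathcal G$, the hypothesis $H_S$ says that $S$ is the reference graph.

A {\it procedure} $\delta$ selects a matrix $\delta(x)\in\mathcal G$, possibly at random. Its {\it edge test} $\varphi_{i,j}(x)\in[0,1]$ is the probability, given $x$, that the selected graph contains $(i,j)$. For the nonrandomized procedures of \cite{KKP} this number is $0$ or $1$. We call $\delta$ a {\it sign procedure} if each $\varphi_{i,j}$ depends only on $u_i(t),u_j(t)$, $t=1,\ldots,n$. This is the restriction placed on competitors in \cite[Theorem 1]{KKP}.

\section{Concept of optimality}\label{concept}

A falsely included edge $(i,j)$ costs $a_{i,j}\ge0$ and a falsely omitted one costs $b_{i,j}\ge0$, where $a_{i,j}+b_{i,j}>0$. The loss from selecting $Q$ under $H_S$ is additive:
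\begin{equation}\label{loss}
w(S,Q)=\sum_{i<j:\ s_{i,j}=0}a_{i,j}\,q_{i,j}+\sum_{i<j:\ s_{i,j}=1}b_{i,j}\,(1-q_{i,j}).
\end{equation}
(A sum over ordered pairs takes this form once the terms $(i,j)$ and $(j,i)$ are merged.) Let $\beta_{i,j}=E_P\varphi_{i,j}$ be the {\it inclusion probability} of the edge. The expectation of $w(S,\delta(x))$ is
\begin{equation}\label{risk}
Risk_P(S,\delta)=\sum_{i<j:\ s_{i,j}=0}a_{i,j}\,\beta_{i,j}+\sum_{i<j:\ s_{i,j}=1}b_{i,j}\,(1-\beta_{i,j}).
\end{equation}
The procedure $\delta$ is {\it $w$-unbiased} if
\begin{equation}\label{unbiased}
Risk_P(S,\delta)\le Risk_P(S',\delta)
\end{equation}
for all $S,S'\in\mathcal G$ and all $P\in\mathcal P$ satisfying $H_S$.

\section{Multiple decision procedure based on sign coincidences}\label{procedure}

Let $V_{i,j}$ be the number of $t$ with $u_i(t)=u_j(t)$. The procedure $\delta^{Sg}$ includes the edge $(i,j)$ with probability
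\begin{equation}\label{test}
\varphi^{Sg}_{i,j}=
\begin{cases}
0, & V_{i,j}<c_{i,j},\\
\theta_{i,j}, & V_{i,j}=c_{i,j},\\
1, & V_{i,j}>c_{i,j}.
\end{cases}
\end{equation}
When $p^{i,j}=p_0$, the count $V_{i,j}$ is distributed as a binomial variable $B$ with parameters $n,p_0$. The integer $c_{i,j}$ and the number $\theta_{i,j}\in[0,1]$ are tied to the losses by the {\it size equation}
\begin{equation}\label{size}
\Pr(B>c_{i,j})+\theta_{i,j}\Pr(B=c_{i,j})=\alpha_{i,j},
\qquad \alpha_{i,j}=\frac{b_{i,j}}{a_{i,j}+b_{i,j}}.
\end{equation}
A solution always exists, because the left side interpolates between consecutive binomial tails.

The tests of \cite{KKP} are the case $\theta_{i,j}=0$. Equation (\ref{size}) is asserted for them in the second step of the proof there and is used in the third. However, it does not follow from the critical value printed in \cite[formula (11)]{KKP}, and without it the theorem is false (see Section \ref{comparison}). We therefore make (\ref{size}) part of the definition. With $\theta_{i,j}=0$, Theorem \ref{main} is the theorem of \cite{KKP} with this requirement made explicit. Allowing $\theta_{i,j}\in[0,1]$ covers every $n$, $p_0$, $a_{i,j}$ and $b_{i,j}$.

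\section{Optimality of the procedure $\delta^{Sg}$}\label{optimality}

\begin{teo}\label{main}
Suppose that the loss is (\ref{loss}) and that every $P\in\mathcal P$ satisfies
\begin{equation}\label{symmetry}
p^{i,j}_{1,1}=p^{i,j}_{0,0},\qquad p^{i,j}_{1,0}=p^{i,j}_{0,1}\qquad (i<j).
\end{equation}
Let $\delta^{Sg}$ be given by (\ref{test})--(\ref{size}), and let $\delta$ be any $w$-unbiased sign procedure. Then
$$
Risk_P(S,\delta^{Sg})\le Risk_P(S,\delta)
$$
for every $S\in\mathcal G$ and every $P\in\mathcal P$ satisfying $H_S$.
\end{teo}

\noindent
{\bf Proof.}
Fix a pair $i<j$ and drop its indices. By (\ref{symmetry}), each of the two values of $(U_i,U_j)$ with $U_i=U_j$ has probability $p/2$, and each of the other two has probability $(1-p)/2$. So the inclusion probability under $\delta$ is a polynomial in $p$ alone:
\begin{equation}\label{polynomial}
\beta(p)=2^{-n}\sum_u\varphi(u)\,p^{V(u)}(1-p)^{n-V(u)},
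\end{equation}
where $u$ runs over the $4^n$ patterns $(u_i(t),u_j(t))_{t\le n}$. The same formula with $\varphi^{Sg}$ gives $\beta^{Sg}(p)$.

In (\ref{unbiased}), let $S'$ be the reference graph with this one pair switched. All other terms of (\ref{risk}) cancel. What remains is $a\beta(p)\le b(1-\beta(p))$ for $p=p_0$, and the reverse inequality for $p_0<p<1$. By continuity and (\ref{size}),
\begin{equation}\label{meet}
\beta(p_0)=\frac{b}{a+b}=\beta^{Sg}(p_0).
\end{equation}

For $0<p<1$, formula (\ref{polynomial}) gives
\begin{equation}\label{key}
\frac{\beta^{Sg}(p)-\beta(p)}{2^{-n}p^{c}(1-p)^{n-c}}
=\sum_u\bigl(\varphi^{Sg}(u)-\varphi(u)\bigr)\left(\frac{p}{1-p}\right)^{V(u)-c}.
\end{equation}
{\it Every term on the right is nondecreasing in $p$.} If $V(u)>c$, the coefficient is $1-\varphi(u)\ge0$ and the power increases. If $V(u)<c$, the coefficient is $-\varphi(u)\le0$ and the power decreases. If $V(u)=c$, the term is constant.

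By (\ref{meet}) the sum vanishes at $p_0$. Hence $\beta^{Sg}(p)\le\beta(p)$ for $p\le p_0$ and $\beta^{Sg}(p)\ge\beta(p)$ for $p>p_0$, the values $p=0,1$ being covered by continuity. So under $H_S$ each term of (\ref{risk}) is at most as large for $\delta^{Sg}$ as for $\delta$. \hfill$\square$

\medskip
The proof did not need $\delta^{Sg}$ to be unbiased, but this follows from the same formula.

\begin{cor}\label{corunb}
Under the assumptions of Theorem \ref{main}, $\delta^{Sg}$ is $w$-unbiased.
\end{cor}

\noindent
{\bf Proof.}
The constant test $\varphi\equiv\alpha$ satisfies (\ref{meet}). So (\ref{key}) gives $\beta^{Sg}(p)\le\alpha$ for $p\le p_0$ and $\beta^{Sg}(p)\ge\alpha$ for $p>p_0$. Thus in (\ref{risk}) the reference graph selects, for each pair, the smaller of $a\beta^{Sg}$ and $b(1-\beta^{Sg})$. \hfill$\square$

\section{Comparison with the original theorem and proof}\label{comparison}

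Nothing in this section is needed for Theorem \ref{main}.

\medskip
\noindent
{\bf The proof.}
The first step in \cite{KKP} computes the multinomial distribution of four counts, writes it as an exponential family, restates the hypotheses in the natural parameter and invokes the UMP theorem. To reach all tests based on the signs, that route also uses sufficiency of the counts. For absent edges it needs the further fact that the test minimizes the rejection probability below $p_0$, which is not part of the definition of UMP. Formulas (\ref{polynomial}) and (\ref{key}) replace all of this, including the cited theory, and treat present and absent edges together. The second step, unbiasedness of $\delta^{Sg}$, drops out of the proof. From the third step only the switch of one edge is kept.

\medskip
\noindent
{\bf The size equation.}
In \cite[formulas (10)--(11)]{KKP} an edge is included when $V>c$, where $c$ is the least integer with $\Pr(B\ge c)\le\alpha$. For $0<\alpha<1$ this test has size $\Pr(B>c)<\alpha$.

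For example, take $N=2$, $n=3$, $p_0=1/2$ and $a=b=1$, so that $\alpha=1/2$. The printed rule includes the edge only when $V=3$, and at $p=3/4$ its risk is $37/64$. The majority rule $V\ge2$ satisfies (\ref{size}), is unbiased by Corollary \ref{corunb}, and has risk $10/64$ there. The next statement shows that the exact size is what is needed.

\begin{prop}
Assume (\ref{symmetry}). Let all $a_{i,j},b_{i,j}$ be positive, let $\mathcal P$ contain the nondegenerate centered Gaussian distributions, and let $N=2$ or $p_0\ge1/2$. Suppose that a sign procedure $\delta^*$, put in place of $\delta^{Sg}$, satisfies the conclusion of Theorem \ref{main} against at least one $w$-unbiased sign procedure $\delta$. Then its inclusion probabilities satisfy $\beta^*_{i,j}(p_0)=\alpha_{i,j}$ for all $i<j$.
\end{prop}

\noindent
{\bf Proof.}
Put $d_{i,j}=\beta^*_{i,j}(p_0)-\alpha_{i,j}$, and let $S$ have as edges the pairs with $d_{i,j}<0$. The correlation matrix with all off-diagonal entries equal to $\sin(\pi(p_0-\frac12))$ is positive definite. Increase its entries on the edges of $S$ by a small $\varepsilon>0$. The resulting Gaussian distribution $P$ satisfies $H_S$. By (\ref{risk}), (\ref{polynomial}) and (\ref{meet}), as $\varepsilon\to0$,
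$$
0\ge Risk_P(S,\delta^*)-Risk_P(S,\delta)\longrightarrow
\sum_{i<j:\ s_{i,j}=0}a_{i,j}|d_{i,j}|+\sum_{i<j:\ s_{i,j}=1}b_{i,j}|d_{i,j}|.
$$
So all $d_{i,j}$ vanish. \hfill$\square$

\medskip
The printed rule itself remains optimal for the losses that match its actual size, that is, when $b_{i,j}/(a_{i,j}+b_{i,j})=\Pr(B>c_{i,j})$. This is Theorem \ref{main} with $\theta_{i,j}=0$.

\section{Concluding remarks}\label{conclusions}

Each assumption of the theorem has one role in the proof. Additivity reduces the risk to single edges. Sign symmetry makes the inclusion probability of an edge a polynomial in its weight. Unbiasedness and the size equation force the polynomials of the two procedures to meet at $p_0$. Formula (\ref{key}) then orders them on both sides of that point. As a result, $\delta^{Sg}$ minimizes the probability of error at every single edge among all $w$-unbiased sign procedures, randomized or not.

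\end{document}
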